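\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vMF}{\mathrm{vMF}}
\newcommand{\Law}{\mathrm{Law}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Which correlations limit information in large isotropic populations?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Shannon information $I(S:R_1,\dots,R_N)$ over all joint distributions with prescribed marginals $P_{S,R_i}$. The stimulus $S$ is uniform on the sphere in $\R^d$, and the neurons have independent, uniformly random orientations. For arbitrary tuning curves with a fixed finite response set, we prove that as $d\to\infty$ every noise model carrying $o(N)$ nats can be replaced by one in which the neurons read a shared jittered copy of the stimulus, the jitter having a random amplitude. The replacement changes the tuning curves by $o(1)$ on average and raises the information by at most a factor $1+o(1)$. For these populations, this is a Shannon version of the principle that information-limiting correlations are differential, and it covers correlations of all orders.

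For linear--nonlinear neurons with a fixed response function, we deduce the exact limit of the minimal information per dimension as $d\to\infty$ and $N/d\to\infty$. It is the value of a linear program that does not involve $N$ or $d$. For probit neurons of gain $\beta$ it equals $\frac12\log(1+\beta^2)$.
\end{abstract}

\tableofcontents

\section{Introduction: noise that imitates the signal}

Let $R_i=S+\xi_i$ for $i=1,\dots,N$, where $S$ and the $\xi_i$ are standard Gaussians and the noise is independent of $S$. If the $\xi_i$ are independent, then $I(S:R_1,\dots,R_N)=\frac12\log(1+N)$. If they are all equal, the information stays at $\frac12\log 2$ for every $N$. The pairs $(S,R_i)$ have the same distribution in both cases. In the second case, averaging does not help because the noise cannot be told apart from a change of $S$.

Think of $S$ as a stimulus and of the $R_i$ as neurons. The marginals $P_{S,R_i}$ are the tuning curves, and the joint distributions compatible with them form the \textit{correlation domain} $\Delta_P$. Huang \cite{huang} proposed to study the effect of noise correlations through the landscape of mutual information over $\Delta_P$. For two binary neurons, building on \cite{rauh}, that work identifies the interior minimisers as the points where the noise correlation equals the signal correlation, both measured by log odds ratios. It leaves larger populations as a future direction. We ask how low the landscape descends for a large population, and which correlations take it there.

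In neuroscience, the question of which correlations make information saturate goes back at least to \cite{zohary}. The accepted answer is due to Moreno-Bote et al.\ \cite{moreno}. They found that linear Fisher information is limited only by \textit{differential correlations}, that is, by a component $\varepsilon f'f'^{\top}$ of the noise covariance, where $f$ is the vector of mean responses. A small shared jitter of the stimulus produces such a component. See \cite{kanitscheider} for its origin in input noise, \cite{yang} for nonlinear read-outs, and \cite{hu} for the landscape of several coding measures over covariance matrices. A covariance argument does not settle the question for Shannon information, which depends on correlations of every order and on stimuli that are far apart.

The lowest value of the landscape, which we call its \textit{floor}, also has a history. It is the \textit{minimum information} of \cite{globerson} and the \textit{union information} behind the BROJA synergy \cite{broja,griffith}. The same optimisation governs the cost of simulating a quantum channel classically \cite{montina}. It is solved for three binary variables in \cite{rauh}. For Gaussian marginals there is a closed form for two sources \cite{kolchinsky,sheelo}. Kolchinsky \cite{kolchinsky} shows that Gaussian noise is optimal for any number of Gaussian sources, and extends his formula to sources whose posteriors are Gaussian with constant covariance. This is the closest result to ours. It does not cover neurons with discrete responses.

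We make no Gaussian assumption and use symmetry and high dimension in its place. Our stimulus is uniform on a sphere in $\R^d$, and our $N$ neurons have independent, uniformly random orientations. In Section \ref{sec:iso} we state the main result, Theorem \ref{main}. It holds for arbitrary tuning curves with $M$ possible responses. For every $\delta\in(0,1)$ and $d\ge10$, it replaces a noise model with information $I$ by a shared jitter of random amplitude that lets through at most $I/(1-\delta)$ nats. The average change in the tuning curves is at most
\[
6\sqrt M\,(\delta d)^{-1/4}+2\left(I\log M/N\right)^{1/4}.
\]
The proof is in Section \ref{sec:proof}.

In Section \ref{sec:LN} we turn to linear--nonlinear neurons with a fixed response function, and impose the marginals exactly. Theorem \ref{floor} gives the limit of the floor per dimension as $d\to\infty$ and $N/d\to\infty$. When the response set and this limit are finite, it also shows that every asymptotic minimiser has the posterior of a jitter, up to $o(d)$ nats. We then work out probit, logistic and Poisson neurons. The logistic case shows that the amplitude of the jitter must be allowed to vary from trial to trial.

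\section{Floor of the landscape}

Logarithms are natural, $D(\cdot\|\cdot)$ is relative entropy, and total variation distance takes values in $[0,1]$. We begin with a scalar example in which shared jitter is exactly optimal. It is not needed later.

\begin{example}\label{scalar}
Let $S$ take finitely many real values, each with positive probability. Let binary neurons fire with probabilities $F(s-b_i)$, where $b_1<\dots<b_N$ and $F$ is a distribution function with a positive log-concave density. We claim that
\[
R_i=\mathbf 1\{S-\xi\ge b_i\},\qquad \text{with a single }\xi\sim F\text{ for all }i,
\]
minimises the information on $\Delta_P$.

In this model, let $p_j$ be the posterior of $S$ given that exactly the first $j$ neurons fire. By log-concavity, $g_j=p_j/p_{j-1}$ is nondecreasing in $s$. For $r\in\{0,1\}^N$ put $\phi_r=p_0\prod_jg_j^{r_j}$. Let $j$ be the last index with $r_j=1$, and obtain $r'$ by setting that entry to $0$. The ratio $p_{j-1}/\phi_{r'}$ is nondecreasing, so Chebyshev's association inequality gives
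\[
\frac{\sum_s\phi_{r'}(s)g_j(s)}{\sum_s\phi_{r'}(s)}\le\sum_sp_{j-1}(s)g_j(s)=1 .
\]
By induction $\sum_s\phi_r(s)\le1$ for all $r$. Hence $H_Q(S|R)\le-\E_Q\log\phi_R(S)$ for every $Q\in\Delta_P$. The right side is constant on $\Delta_P$ because $\log\phi_r$ is affine in $r$, and the model above attains equality. (The functions $\phi_r$ are a dual certificate in the sense of \cite{montina}.)
\end{example}

The example relies on the order of the real line and on a special tuning curve. In high dimension we shall need neither.

\subsection{Over isotropic populations}\label{sec:iso}

\textbf{Set up and convention}: the stimulus $S$ has the uniform law $\mu$ on the unit sphere $\mathfrak S\subset\R^d$, with $d\ge10$. Neuron $i$ carries a label $\omega_i=(\theta_i,U_i)$. Its \textit{type} $\theta_i$ has an arbitrary law on a standard Borel space. Its \textit{orientation} $U_i$ is Haar distributed on $O(d)$ and independent of $\theta_i$. The labels $\omega=(\omega_1,\dots,\omega_N)$ are i.i.d.\ and independent of $S$. Until Section \ref{sec:LN}, each response lies in a finite set $\mathfrak R$ of size $M\ge2$. We write $R=(R_1,\dots,R_N)$.

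\begin{definition}
A \textbf{tuning} is a Markov kernel $P_\theta(r|s)$. A \textbf{code} is a Markov kernel $Q(r_1,\dots,r_N|s,\omega)$, and its information is
\[
I(Q)=I(S:R\,|\,\omega)=I(S:\omega,R).
\]
The \textbf{correlation domain} $\Delta_P$ consists of the codes under which $R_i$ has conditional law $P_{\theta_i}(\cdot|U_iS)$ given $(S,\omega)$, for each $i$.
\end{definition}

We assume no regularity of $P$. A code may have stimulus-dependent correlations of any order, and these may be chosen after the whole population has been drawn. For $Q\in\Delta_P$, the law of $(\theta_i,U_iS,R_i)$ depends only on $P$, and we denote it by $\bar P$. We compare tunings by
\[
\|P-P'\|=\frac12\,\E\sum_r\big|P_{\theta_1}(r|S)-P'_{\theta_1}(r|S)\big|,
\]
which is the total variation distance between $\bar P$ and $\bar P'$.

On the sphere, the role of Gaussian noise is played by the von Mises--Fisher law $\vMF(y,\kappa)$, for $y\in\mathfrak S$ and $\kappa\ge0$. Its density with respect to $\mu$ is proportional to $e^{\kappa\langle y,s\rangle}$. Its mean is $\rho(\kappa)y$, where $\rho:[0,\infty)\to[0,1)$ is an increasing bijection. So for every law $\nu$ on $\mathfrak S$ other than a point mass there is a unique von Mises--Fisher law with the same mean. We call it $\hat\nu$.

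\begin{definition}
A \textbf{differential code} is a code together with a way of generating it by the following steps.
\begin{enumerate}
\item A precision $\kappa\ge0$ is drawn independently of $S$, and the stimulus is jittered to $\tilde S\sim\vMF(S,\kappa)$.
\item A common input $Z$ is drawn from a kernel depending only on $(\kappa,\tilde S)$.
\item The neurons respond independently, according to a kernel $G(\cdot|Z,\omega_i)$.
\end{enumerate}
The first two steps do not involve the labels. The \textbf{cap} of the code is $J=I(S:\kappa,\tilde S)=\E\,D(\vMF(\tilde S,\kappa)\|\mu)$.
\end{definition}

These steps make sense for any number of neurons, and the information never exceeds the cap. Since $e^{\kappa\langle s,\tilde s\rangle}$ is symmetric in $s$ and $\tilde s$, step 1 has an equivalent backward form:
\begin{equation}\label{backward}
\tilde S\sim\mu\text{ is independent of }\kappa,\qquad \Law(S\,|\,\kappa,\tilde S)=\vMF(\tilde S,\kappa).
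\end{equation}

\begin{theorem}\label{main}
In the set up above, let $P$ be any tuning, $Q\in\Delta_P$ and $0<\delta<1$. There are a tuning $P'$ and a differential code $Q'\in\Delta_{P'}$ with the following properties.
\begin{enumerate}
\item $I(Q')\le J(Q')\le I(Q)/(1-\delta)$.
\item $\displaystyle\|P-P'\|\le\frac{6\sqrt M}{(\delta d)^{1/4}}+2\left(\frac{I(Q)\log M}{N}\right)^{1/4}$.
\item Under the original code $Q$, there is a random law $T$ on $\mathfrak S$, defined jointly with $(S,\omega,R)$, such that
\[
I(S:T\,|\,\omega,R)\le\frac{\delta I(Q)}{1-\delta},\qquad
\E\,D\big(\Law(S|\omega,R,T)\,\big\|\,\hat T\big)\le\frac{I(Q)}{1-\delta}-J(Q').
\]
\end{enumerate}
\end{theorem}

For fixed $M$, take $\delta=d^{-1/2}$. The error in (2) then tends to zero when $d\to\infty$ and $I(Q)/N\to0$, uniformly over all tunings. The theorem applies to every such point of the landscape, whether or not it is a minimiser. Part (3) will be used to describe the minimisers themselves.

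\begin{remark}
A ``neuron'' may stand for an assembly of $\ell$ binary cells, with $M=2^\ell$ and with the relative orientations of the cells recorded in the type. Then $P$ prescribes all noise correlations inside an assembly, and $Q'$ reproduces them up to the error in (2). Nothing is asserted about reproducing correlations between different assemblies.
\end{remark}

\begin{remark}
Neither isotropy nor the term in $I(Q)/N$ can be dropped. Suppose each neuron reports the sign of one linear form of $S$, and a differential code reproduces this with error $\varepsilon<\frac12$. By the rotational symmetry of step 1, the sign of every coordinate of $S$ can be guessed from $(\kappa,\tilde S)$ with error at most $\varepsilon$. These signs are independent, so Fano's inequality gives $J\ge d(\log2-h(\varepsilon))$, where $h$ is the binary entropy. However $I(Q)\le N\log2$, which is much smaller if $N\ll d$. If all neurons use the same linear form, then $I(Q)=\log 2$ for every $N$.
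\end{remark}

\subsection{From arbitrary correlations to jitter}\label{sec:proof}

The proof has three steps. We first reduce the correlations to a common input. We then add a little side information, after which the posterior of $S$ has no dominant direction. Finally we show that a randomly oriented neuron sees only the mean of such a posterior, so that we may replace it by a von Mises--Fisher law.

\subsubsection{Common input}

The first lemma is a finite de Finetti statement. Its chain-rule argument is that of the pinning lemma \cite{montanari,raghavendra}. We need one extra term because the code may depend on all the labels.

\begin{lemma}\label{common}
Let $Q\in\Delta_P$. There are a random variable $Z$, generated from $(\omega,R)$ and independent randomness, and a kernel $G$ with the following property. If $\omega_0=(\theta_0,U_0)$ is a fresh label and $R_0\sim G(\cdot|Z,\omega_0)$, then the law of $(\theta_0,U_0S,R_0)$ is within $2(I(Q)\log M/N)^{1/4}$ of $\bar P$ in total variation.
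\end{lemma}

\begin{proof}
Write $I=I(Q)$ and $x=\sqrt{NI/\log M}$. If $x>N/2$, the claimed bound exceeds $\sqrt{2\log M}>1$ and there is nothing to prove. So assume $x\le N/2$.

Relabel the neurons by an independent uniform permutation. The pairs $(\omega_i,R_i)$ become exchangeable given $S$. Let $Z_k$ consist of the first $k$ pairs, and let $G_k$ be the conditional law of $R_{k+1}$ given $(Z_k,\omega_{k+1})$. For $R_0\sim G_k(\cdot|Z_k,\omega_0)$, the chain rule gives
\begin{multline}\label{KL}
D\big(\Law(S,Z_k,\omega_{k+1},R_{k+1})\,\big\|\,\Law(S,Z_k,\omega_0,R_0)\big)\\
=I(\omega_{k+1}:S,Z_k)+I(S:R_{k+1}\,|\,Z_k,\omega_{k+1}).
\end{multline}
By exchangeability and the independence of the labels,
\[
(N-k)\,I(\omega_{k+1}:S,Z_k)\le I(\omega_{>k}:S,Z_k)=I(\omega_{>k}:R_{\le k}\,|\,S,\omega_{\le k})\le k\log M .
\]
The last terms in \eqref{KL}, summed over $0\le k<N$, give at most $I(S:Z_N)\le I$. So for some integer $k\in[0,x]$ the last term is at most $I/(\lfloor x\rfloor+1)$. For this $k$, the divergence \eqref{KL} is at most
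\[
\frac{2x\log M}{N}+\frac{I}{\lfloor x\rfloor+1}\le3\sqrt{\frac{I\log M}{N}} .
\]
Take $Z=Z_k$ and $G=G_k$. Since $(\theta_{k+1},U_{k+1}S,R_{k+1})$ has law $\bar P$, Pinsker's inequality finishes the proof.
\end{proof}

\subsubsection{Pure posteriors}

For a law $\nu$ on $\mathfrak S$, write $m$ for its mean, $\Gamma$ for its covariance matrix, and
\[
v=v(\nu)=\tr\Gamma=1-|m|^2 .
\]

\begin{definition}
The law $\nu$ is \textbf{$\eta$-pure} if $v>0$, $\|\Gamma\|_{\mathrm{op}}\le\eta v$ and $m^\top\Gamma m\le\eta v^2$.
\end{definition}

The name is borrowed from spin glasses, where two samples from a pure state have an almost deterministic inner product. Lemma \ref{vmf} in the appendix shows that von Mises--Fisher laws are $(4/d)$-pure, and that whenever $v(\nu)>0$,
\begin{equation}\label{entropy}
D(\nu\|\mu)\ge D(\hat\nu\|\mu)\ge\frac{d-1}{2}\log\frac1{v(\nu)} .
\end{equation}

Decompositions of a measure into components of small covariance, at a small cost in entropy, are due to Eldan \cite{eldan}; see also \cite{elalaoui}. Since our tunings may vary on arbitrarily fine scales, we need bounds relative to each component's own scale $v$. We obtain them from a variational problem.

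\begin{lemma}\label{purify}
Let $I(S:Z)<\infty$ and $0<\delta<1$. There is a random law $T$ on $\mathfrak S$, generated from $(S,Z)$ and independent randomness, such that $\Law(S|Z,T)=T$, the law $T$ is almost surely $\frac1{\delta(d-1)}$-pure, and
\[
I(S:Z,T)=\E\,D(T\|\mu)\le\frac{I(S:Z)}{1-\delta}.
\]
\end{lemma}

\begin{proof}
Put $b=\delta(d-1)/2$. On the compact space of laws on $\mathfrak S$, with the weak topology, define
\[
\Psi(\nu)=D(\nu\|\mu)+b\log v(\nu),
\]
with $\Psi=+\infty$ at point masses. By \eqref{entropy},
\begin{equation}\label{sandwich}
(1-\delta)D(\nu\|\mu)\le\Psi(\nu)\le D(\nu\|\mu).
\end{equation}
The function $\Psi$ is lower semicontinuous. Where $v>0$, this follows from the same property of $D(\cdot\|\mu)$. At point masses it follows from that property and the left inequality in \eqref{sandwich}.

Let $\nu_Z=\Law(S|Z)$. Consider the joint laws of pairs $(\nu,T)$ of random measures such that $\nu$ is distributed as $\nu_Z$ and $\E[T|\nu]=\nu$. The last condition says that $\E[g(\nu)\int f\,d(T-\nu)]=0$ for all continuous $f$ and $g$. So these joint laws form a compact set, and $\E\Psi(T)$ attains its minimum on it. Comparing a minimiser with the choice $T=\nu$ gives
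\[
(1-\delta)\,\E D(T\|\mu)\le\E\Psi(T)\le\E\Psi(\nu_Z)\le I(S:Z).
\]
Draw $Z$, then $T$ from its conditional law given $\nu=\nu_Z$, and then $S$ from $T$. The pair $(S,Z)$ has its original law. We may therefore equally well draw $T$ last, conditionally on $(S,Z)$.

It remains to prove purity. Let $m,\Gamma,v$ refer to $T$. For a unit vector $u$ and $0<\varepsilon<\frac14$, split $T$ into the two laws
\[
T^\pm(ds)=\big(1\pm\varepsilon\langle u,s-m\rangle\big)\,T(ds).
\]
On the event $\frac12\Psi(T^+)+\frac12\Psi(T^-)<\Psi(T)$ we could replace $T$ by a fair choice between $T^+$ and $T^-$ and keep the constraint. By minimality this event is null. Almost surely, then, it fails for all rational $\varepsilon$ and all $u$ in a countable dense set.

The mean of $T^\pm$ is $m\pm\varepsilon\Gamma u$, so $v(T^\pm)=v\mp2\varepsilon\,m^\top\Gamma u-\varepsilon^2|\Gamma u|^2$. Since $D(T\|\mu)<\infty$ almost surely, we can expand:
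\begin{align*}
\tfrac12D(T^+\|\mu)+\tfrac12D(T^-\|\mu)-D(T\|\mu)&=\tfrac12\varepsilon^2\,u^\top\Gamma u+O(\varepsilon^4),\\
\tfrac12\log v(T^+)+\tfrac12\log v(T^-)-\log v&=-\varepsilon^2\Big(\frac{|\Gamma u|^2}{v}+\frac{2(m^\top\Gamma u)^2}{v^2}\Big)+O(\varepsilon^4).
\end{align*}
Let $\varepsilon\to0$. By continuity and homogeneity in $u$, almost surely
\[
\frac12u^\top\Gamma u\ge b\Big(\frac{|\Gamma u|^2}{v}+\frac{2(m^\top\Gamma u)^2}{v^2}\Big)\qquad\text{for all }u\in\R^d .
\]
Taking for $u$ a top eigenvector of $\Gamma$ gives $\|\Gamma\|_{\mathrm{op}}\le v/(2b)$. Taking $u=m$ gives $m^\top\Gamma m\le v^2/(4b)$.
\end{proof}

\subsubsection{What a randomly oriented neuron sees}

\begin{lemma}\label{blind}
Let $\nu_1,\nu_2$ be $\eta$-pure laws with the same mean, let $\psi:\mathfrak S\to[-1,1]$ be Borel, and let $U$ be Haar distributed. Then
\[
\E\Big(\int\psi(Us)\,(\nu_1-\nu_2)(ds)\Big)^2\le40\sqrt{3\eta}.
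\]
\end{lemma}

\begin{proof}
Let $\psi=\sum_k\psi_k$ be the expansion in spherical harmonics. Let $C_k$ be the Gegenbauer polynomial of degree $k$ for $\mathfrak S$, normalised by $C_k(1)=1$. Schur orthogonality and the addition formula \cite{atkinson} give, for all $s,s'$,
\[
\E\,\psi(Us)\psi(Us')=\sum_k\|\psi_k\|_{L^2(\mu)}^2\,C_k(\langle s,s'\rangle).
\]
The weights sum to at most $1$, and $\nu_1-\nu_2$ has total mass zero. So the quantity in the lemma is at most
\begin{equation}\label{four}
\sup_k\sum_{i,j=1}^2\iint\big|C_k(\langle s,s'\rangle)-C_k(|m|^2)\big|\,\nu_i(ds)\,\nu_j(ds'),
\end{equation}
where $m$ is the common mean. By Lemma \ref{gegenbauer} in the appendix, the integrand is at most $10\,|\langle s,s'\rangle-|m|^2|/v$, uniformly in $k$. Let $\Gamma_i$ be the covariance of $\nu_i$. Under $\nu_i\otimes\nu_j$ the inner product $\langle s,s'\rangle$ has mean $|m|^2$ and variance
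\[
\tr(\Gamma_i\Gamma_j)+m^\top\Gamma_im+m^\top\Gamma_jm\le3\eta v^2 .
\]
Hence each of the four terms in \eqref{four} is at most $10\sqrt{3\eta}$.
\end{proof}

The scale $v$ has cancelled. This is why Theorem \ref{main} needs no smoothness.

\subsubsection{Assembling the differential code}

\begin{proof}[Proof of Theorem \ref{main}]
Take $Z,G$ from Lemma \ref{common}, so that $I(S:Z)\le I(Q)\le N\log M$. Take $T$ from Lemma \ref{purify} and write $\hat T=\vMF(y,\kappa)$, with a fixed choice of $y$ when $\kappa=0$. Both $T$ and $\hat T$ are $\eta$-pure for $\eta=4/(\delta d)$. Given $(Z,T)$, draw $\hat S$ from $\hat T$.

Let $V$ be an independent Haar matrix, and put
\[
S'=V\hat S,\qquad \tilde S=Vy,\qquad Z'=(Z,V).
\]
Then $\tilde S$ is uniform and independent of $\kappa$, and $\Law(S'|Z,T,V)=\vMF(\tilde S,\kappa)$. By \eqref{backward}, $S'$ is uniform and $S'\to(\kappa,\tilde S)\to Z'$ are the first two steps of a differential code. For the third step, take fresh labels and let neuron $i$ respond according to $G(\cdot|Z,\theta_i,U_iV)$. This defines $Q'$.

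Given $S'=s$, the pair $(Z,\hat S)$ keeps its unconditional law, and $V$ is uniform among the orthogonal maps sending $\hat S$ to $s$. Then $U_iV$ is uniform among those sending $\hat S$ to $U_is$. So the law of the response depends on $(s,U_i)$ only through $U_is$. In other words $Q'\in\Delta_{P'}$ for some tuning $P'$.

\begin{enumerate}
\item By \eqref{entropy} and Lemma \ref{purify},
\[
J(Q')=\E D(\hat T\|\mu)\le\E D(T\|\mu)\le I(Q)/(1-\delta).
\]

\item Let $\omega_0,R_0$ be as in Lemma \ref{common}. Since $U_iV$ is Haar distributed and independent of $(Z,\hat S,\theta_i)$, the law of $(\theta_0,U_0\hat S,R_0)$ is $\bar P'$. For a Borel function $\psi$ with $|\psi|\le1$, put
\[
e_r=\int\psi(\theta_0,U_0s,r)\,(T-\hat T)(ds).
\]
Lemma \ref{blind}, applied conditionally on $(\theta_0,T)$, gives $\E e_r^2\le40\sqrt{12/(\delta d)}\le144/\sqrt{\delta d}$. Therefore
\begin{align*}
\big|\E\psi(\theta_0,U_0S,R_0)-\E\psi(\theta_0,U_0\hat S,R_0)\big|
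&=\Big|\E\sum_rG(r|Z,\omega_0)\,e_r\Big|\\
&\le\Big(\sum_r\E e_r^2\Big)^{1/2}\le\frac{12\sqrt M}{(\delta d)^{1/4}} .
\end{align*}
The total variation distance between the two laws is at most half of this. Add the error of Lemma \ref{common}.

\item Return to the original code. Since $Z$ is generated from $(\omega,R)$ and $T$ from $(S,Z)$,
\[
I(S:T\,|\,\omega,R)\le I(S:T\,|\,Z,\omega,R)\le I(S,\omega,R:T\,|\,Z)=I(S:T\,|\,Z).
\]
By Lemma \ref{purify} this is at most $\delta I(Q)/(1-\delta)$. In particular $I(S:\omega,R,T)\le I(Q)/(1-\delta)$. Next, $\log(d\hat T/d\mu)$ is affine in $s$, and given $T$ the stimulus has the same mean as $\hat T$. So $\E\log\frac{d\hat T}{d\mu}(S)=J(Q')$, and
\[
\E\,D\big(\Law(S|\omega,R,T)\,\big\|\,\hat T\big)=I(S:\omega,R,T)-J(Q').\qedhere
\]
\end{enumerate}
\end{proof}

\subsection{Linear--nonlinear model}\label{sec:LN}

In this section there is a single type, and responses may be arbitrary real numbers, such as spike counts. Fix an integer $p\ge1$ and a Markov kernel $W$ from $\R^p$ to $\R$, neither depending on $d$ or $N$. For $d>p$ let $\Pi:\R^d\to\R^p$ keep the first $p$ coordinates, and consider the tuning
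\begin{equation}\label{LN}
P(\cdot|s)=W(\cdot\,|\,\sqrt d\,\Pi s).
\end{equation}
Thus each neuron applies $p$ random orthonormal filters to the stimulus and passes the normalised result through $W$. The floor is
\[
I^*_{N,d}=\inf_{Q\in\Delta_P}I(Q).
\]
We write $\gamma_p$ for the standard Gaussian law on $\R^p$.

\begin{definition}
A \textbf{representation} of $W$ consists of a random gain $a\in[0,\infty)$ and a Markov kernel $K$ such that
\begin{equation}\label{rep}
W(\cdot|x)=\E\,K(\cdot\,|\,a,\;ax+\xi)\qquad\text{for almost every }x\in\R^p,
\end{equation}
where $\xi\sim\gamma_p$ is independent of $a$. Its cost is $\E\,\frac12\log(1+a^2)$. We let $\Lambda(W)$ be the infimum of the cost, with $\Lambda(W)=\infty$ if there is no representation.
\end{definition}

If $\lambda$ is the law of $a$, both \eqref{rep} and the cost are linear in $\lambda(da)K(\cdot|a,y)$. So $\Lambda(W)$ is the value of an infinite-dimensional linear program about a single neuron.

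\begin{theorem}\label{floor}
Fix $p$ and $W$, and let $P$ be given by \eqref{LN}.
\begin{enumerate}
\item $I^*_{N,d}\le d\,\Lambda(W)$ for all $N$ and all $d>p$. More precisely, a representation of cost $c$ yields a differential code in $\Delta_P$ with cap at most $cd$.
\item If $d\to\infty$ and $N/d\to\infty$, then
\[
\frac{I^*_{N,d}}{d}\longrightarrow\Lambda(W)\in[0,\infty].
\]
\item In the same limit, suppose that $W$ has finitely many responses, and that $Q_d\in\Delta_P$ satisfy $I(Q_d)/d\to\Lambda(W)<\infty$. Then under $Q_d$ there are random laws $T_d$ with
\[
I(S:T_d\,|\,\omega,R)=o(d),\qquad \E\,D\big(\Law(S|\omega,R,T_d)\,\big\|\,\hat T_d\big)=o(d).
\]
\end{enumerate}
\end{theorem}

By (3), near the floor the posterior given the whole response is that of a jitter, up to $o(d)$ nats of side information and $o(d)$ nats of divergence.

For the proof we need to take limits of representations. This is easier after the change of variables
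\begin{equation}\label{change}
\rho=\frac{a}{\sqrt{1+a^2}},\qquad X=\rho Y+\sqrt{1-\rho^2}\,\zeta,\qquad \xi=\sqrt{1-\rho^2}\,Y-\rho\zeta .
\end{equation}
For each $\rho\in[0,1)$, the map $(Y,\zeta)\mapsto(X,\xi)$ is orthogonal, and $aX+\xi=\sqrt{1+a^2}\,Y$. Let $A$ denote the response of one neuron. The following two descriptions of a joint law are therefore equivalent.
\begin{itemize}
\item[(F)] $a,X,\xi$ are independent, $X,\xi\sim\gamma_p$, and $A$ is generated from $(a,aX+\xi)$.
\item[(B)] $Y\sim\gamma_p$ is independent of $\rho$, and $\zeta\sim\gamma_p$ is independent of $(\rho,Y,A)$.
\end{itemize}
A representation of $W$ is the same as such a joint law with $(X,A)\sim\gamma_p\otimes W$. Its cost is $\E\,\frac12\log\frac1{1-\rho^2}$.

\begin{lemma}\label{closure}
Let $(\rho_n,Y_n,\zeta_n,A_n)$ satisfy (B), except that $Y_n$ need only converge in law to $\gamma_p$. Define $X_n$ by \eqref{change}, and suppose that $(X_n,A_n)$ converges in law to $\gamma_p\otimes W$. Then
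\[
\Lambda(W)\le c:=\liminf_n\E\,\frac12\log\frac1{1-\rho_n^2}.
\]
If $c<\infty$ and every $\rho_n$ is deterministic, then $W$ has a representation with deterministic gain.
\end{lemma}

\begin{proof}
Assume $c<\infty$. The quadruples are tight in $[0,1]\times\R^p\times\R^p\times\R$. Pass to a subsequence that realises the lower limit and converges in law to some $(\rho,Y,\zeta,A)$. By Fatou's lemma $\E\frac12\log\frac1{1-\rho^2}\le c$, so $\rho<1$ almost surely. Independence is preserved by weak limits, so (B) holds. Since $X$ is a continuous function of $(\rho,Y,\zeta)$, we have $(X,A)\sim\gamma_p\otimes W$. Finally, a limit of deterministic $\rho_n$ is deterministic.
\end{proof}

\begin{lemma}\label{limit}
Let $W$ have finitely many responses, and let $P$ be given by \eqref{LN}. Along a sequence $d\to\infty$, let $Q'_d\in\Delta_{P'_d}$ be differential codes with $\|P-P'_d\|\to0$. Then
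\[
\Lambda(W)\le\liminf J(Q'_d)/d .
\]
If the right side is finite and the precisions are deterministic, then $W$ has a representation with deterministic gain.
\end{lemma}

\begin{proof}
Work under $Q'_d$ and put $u=U_1\tilde S$. By \eqref{backward}, $u$ is uniform and independent of $\kappa$, and the law of $U_1S$ given $(\kappa,u,R_1)$ is $\vMF(u,\kappa)$. This law is invariant under the rotations fixing $u$. We can therefore realise
\[
U_1S=tu+\sqrt{1-t^2}\,\frac{g^\perp}{|g^\perp|},\qquad g^\perp=g-\langle g,u\rangle u,
\]
with $g\sim\gamma_d$ independent of $(\kappa,t,u,R_1)$. Set
\[
\rho_d=\rho(\kappa),\qquad Y_d=\sqrt d\,\Pi u,\qquad\zeta_d=\Pi g,\qquad A_d=R_1 .
\]
These variables have the independence properties in (B). By Lemma \ref{vmf}, $\E(t-\rho_d)^2\le4/d$. Also $|g^\perp|/\sqrt d\to1$ and $\langle g,u\rangle\Pi u\to0$ in probability, and $\E|Y_d|^2=p$. Hence
\[
\sqrt d\,\Pi U_1S-\Big(\rho_dY_d+\sqrt{1-\rho_d^2}\,\zeta_d\Big)\longrightarrow0\quad\text{in probability.}
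\]
For $s\sim\mu$, the density of $\sqrt d\,\Pi s$ is proportional to $(1-|x|^2/d)_+^{(d-p-2)/2}$. By Scheff\'e's lemma its law converges to $\gamma_p$ in total variation. So $Y_d\to\gamma_p$ in law. Since $\|P-P'_d\|\to0$, the law of $(\sqrt d\,\Pi U_1S,R_1)$ converges to $\gamma_p\otimes W$. Thus Lemma \ref{closure} applies, and \eqref{entropy} gives $\E\frac12\log\frac1{1-\rho_d^2}\le J(Q'_d)/(d-1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{floor}]
\leavevmode
\begin{enumerate}
\item Given a representation, draw $a$ and $g\sim\gamma_d$ independently, and put $B=a\sqrt d\,S+g$. Let the neurons respond independently according to $K(\cdot|a,\Pi U_iB)$. Given $(S,\omega)$, the vector $\Pi U_ig$ has law $\gamma_p$. Since $\Pi U_iS$ has a density, \eqref{rep} shows that this code lies in $\Delta_P$.

The law of $S$ given $Z=(a,B)$ is $\vMF(\tilde S,\kappa)$ with $\tilde S=B/|B|$ and $\kappa=a\sqrt d\,|B|$. By rotational invariance \eqref{backward} holds, so the code is differential. Its cap is $I(S:B\,|\,a)$. This is at most $\E\frac d2\log(1+a^2)$, by the capacity of the Gaussian channel.

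\item By (1), it suffices to prove the following: if $Q_d\in\Delta_P$ and $I(Q_d)/d\to c<\infty$ along a subsequence, then $\Lambda(W)\le c$.

Suppose first that there are finitely many responses. Apply Theorem \ref{main} with $\delta=d^{-1/2}$. As $I(Q_d)/N\to0$, we obtain differential codes with $\|P-P'_d\|\to0$ and $\limsup J(Q'_d)/d\le c$. Lemma \ref{limit} gives $\Lambda(W)\le c$.

In general, choose Borel maps $q_n:\R\to\R$ with finite range and $q_n(r)\to r$ for all $r$. Let $W_n$ be $W$ followed by $q_n$. Applying $q_n$ to all responses does not increase the information, so $\Lambda(W_n)\le c$ by the finite case. Choose representations of $W_n$ of cost at most $c+1/n$, write them in the form (B), and apply Lemma \ref{closure}.

\item Apply Theorem \ref{main} with $\delta=d^{-1/2}$ as above. Its first part and Lemma \ref{limit} give $J(Q'_d)/d\to\Lambda(W)$. Both bounds in its third part are then $o(d)$.\qedhere
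\end{enumerate}
\end{proof}

We now evaluate the floor for three standard neurons. Let $\gamma_E$ be Euler's constant.

\begin{corollary}\label{values}
Let $p=1$, $\beta>0$ and $b\in\R$. As $d\to\infty$ and $N/d\to\infty$, the limit $\Lambda$ of $I^*_{N,d}/d$ is as follows.
\begin{enumerate}
\item For binary probit neurons, $W(1|x)=\Phi(\beta x+b)$ with $\Phi$ the standard normal distribution function,
\[
\Lambda=\tfrac12\log(1+\beta^2).
\]
\item For binary logistic neurons, $W(1|x)=1/(1+e^{-\beta x})$,
\[
0\le\Lambda-\frac12\log\frac{2e^{\gamma_E}\beta^2}{\pi^2}\le\frac{\pi^2}{6\beta^2}.
\]
Moreover, for this tuning, differential codes with deterministic precision and $\|P-P'_d\|\to0$ must have $J/d\to\infty$.
\item For Poisson neurons with mean count $e^{\beta x+b}$, $\Lambda=\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
See Appendix \ref{calc}.
\end{proof}

In the probit case the limit does not depend on the threshold $b$, so it is the same for sparse and dense firing. The logistic case shows that Theorem \ref{main} would be false if the precision had to be deterministic. In the Poisson case no noise correlations can hold the information at a bounded number of nats per dimension. The proof of this uses rare, strongly driving stimuli and gives no rate of divergence.

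\section{Open questions and discussion}

\noindent\textbf{Shannon and Fisher information}

Our differential codes are a finite-amplitude form of the correlations in \cite{moreno}. The cost in Theorem \ref{floor} involves only a logarithmic moment of the gain, while the Fisher information of the channel $x\mapsto(a,ax+\xi)$ is its second moment. Our results are about Shannon information, and we do not claim that a finite cap bounds the Fisher information. The logistic example suggests looking in recordings for a shared jitter whose size changes across trials.

\vspace{0.5cm}
\noindent\textbf{Populations comparable to the dimension}

With a fixed finite response set and $N=o(d)$, the floor is at most $N\log M=o(d)$. Theorem \ref{floor} covers $N\gg d$. We do not know the floor when $N/d$ has a positive finite limit, even for probit neurons. The exponents in Theorem \ref{main} are not optimised, and its bound is informative only for very large $d$.

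\vspace{0.5cm}
\noindent\textbf{Natural stimuli}

The argument for Lemma \ref{common} works for any stimulus distribution, but the rest of the proof uses the symmetry of the sphere. What replaces isotropic jitter when the stimulus has a decaying spectrum, or independent non-Gaussian coordinates? It would also be useful to know for which tunings, beyond those of Section \ref{sec:LN}, differential codes reach the floor to leading order with the marginals held exactly.

\appendix

\section{Extra lemmas}

\subsection{Von Mises--Fisher laws}

\begin{lemma}\label{vmf}
Let $d\ge10$. Under $\vMF(y,\kappa)$, the variable $t=\langle y,s\rangle$ satisfies $\Var t\le\frac4d(1-\rho(\kappa))^2$. The law $\vMF(y,\kappa)$ is $(4/d)$-pure, and \eqref{entropy} holds.
\end{lemma}

\begin{proof}
Write $\rho=\rho(\kappa)=\E t$ and $v=1-\rho^2$. The density of $t$ on $(-1,1)$ is proportional to $e^{-\Omega(t)}$, where
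\[
\Omega(t)=-\kappa t-\frac{d-3}2\log(1-t^2),\qquad \Omega''(t)\ge\frac{d-3}{2(1-t)^2}.
\]
For such a strictly log-concave density, the Brascamp--Lieb inequality \cite{BL} states that $\Var t\le\E[1/\Omega''(t)]$. Hence
\[
\Var t\le\frac2{d-3}\big((1-\rho)^2+\Var t\big),
\]
so $\Var t\le\frac2{d-5}(1-\rho)^2\le\frac4d(1-\rho)^2\le\frac4dv^2$. The covariance matrix has eigenvalue $\Var t$ along $y$. Its other $d-1$ eigenvalues are equal, and so are at most $v/(d-1)$. This proves purity.

The function $\log(d\hat\nu/d\mu)$ is affine, and $\nu$ and $\hat\nu$ have the same mean. Therefore $D(\nu\|\mu)=D(\nu\|\hat\nu)+D(\hat\nu\|\mu)$, which gives the first inequality in \eqref{entropy}. For the second, integration by parts gives $\kappa\,\E(1-t^2)=(d-1)\rho$, whence $\kappa\ge(d-1)\rho/(1-\rho^2)$. As in any exponential family, $\frac{d}{d\rho}D(\vMF(y,\kappa)\|\mu)=\kappa$. Integrate from $\rho=0$.
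\end{proof}

\subsection{Gegenbauer polynomials}

\begin{lemma}\label{gegenbauer}
For $d\ge10$, $k\ge0$, $q\in[0,1)$ and $t\in[-1,1]$,
\[
|C_k(t)-C_k(q)|\le10\,\frac{|t-q|}{1-q}.
\]
\end{lemma}

\begin{proof}
We may assume $k\ge1$. Laplace's formula \cite{atkinson} states that
\[
C_k(\cos\varphi)=\E z^k,\qquad z=\cos\varphi+iw\sin\varphi,
\]
where $w$ has density $f(w)\propto(1-w^2)^{(d-4)/2}$ on $[-1,1]$. Here $|z|\le1$, so $|C_k|\le1$. Differentiation gives
\[
\sin\varphi\;\partial_\varphi z^k=\cos\varphi\;w\,\partial_wz^k-k\sin^2\!\varphi\;z^{k-1}.
\]
For the first term, integrate by parts and use $wf'(w)\le0$:
\[
\big|\E\,w\,\partial_wz^k\big|\le\int|(wf)'|\,dw\le\int(f-wf')\,dw=2 .
\]
For the second term, note that $\sin^2\varphi=(1-|z|^2)/(1-w^2)$ and
\[
k(1-|z|^2)|z|^{k-1}\le2(1-|z|^k)\le2 .
\]
Its expected modulus is therefore at most $2\,\E(1-w^2)^{-1}=2(d-3)/(d-4)\le3$. Together these bounds show that
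\[
(1-x^2)\,|C_k'(x)|\le5\qquad\text{for }|x|<1 .
\]
If $|t-q|\le(1-q)/2$, then $1-x^2\ge1-|x|\ge(1-q)/2$ for all $x$ between $t$ and $q$, and the claim follows from the mean value theorem. Otherwise it follows from $|C_k(t)-C_k(q)|\le2$.
\end{proof}

\section{Proofs}

\subsection{Calculations for Corollary \ref{values}}\label{calc}

By Theorem \ref{floor} we need to evaluate $\Lambda(W)$. Take any representation, a response $r$ and numbers $a_0,y_0>0$. Restricting the expectation in \eqref{rep} to $a\le a_0$ and $|ax+\xi|\le y_0$ gives, for almost every $x$,
\begin{equation}\label{tail}
W(r|x)\ge\frac{c_r}{\sqrt{2\pi}}\,e^{-(a_0|x|+y_0)^2/2},\qquad
c_r=\E\Big[\mathbf 1\{a\le a_0\}\int_{-y_0}^{y_0}K(r|a,y)\,dy\Big].
\end{equation}

\subsubsection{Probit neurons}

The gain $a=\beta$ with $K(1|a,y)=\mathbf 1\{y+b>0\}$ is a representation of cost $\frac12\log(1+\beta^2)$. Conversely, take any representation and $a_0<\beta$. Each of $W(0|x)$ and $W(1|x)$ decays like $e^{-(1+o(1))\beta^2x^2/2}$ in one direction. So \eqref{tail} forces $c_0=c_1=0$. Since $c_0+c_1=2y_0\Prob(a\le a_0)$, we conclude that $a\ge\beta$ almost surely.

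\subsubsection{Logistic neurons}

Let $L$ be a standard logistic variable. By \cite{andrews}, $L$ has the law of $\sigma\xi$, with $\sigma>0$ independent of the standard Gaussian $\xi$. In particular $\E\sigma^2=\E L^2=\pi^2/3$. The classical integrals
\[
\E\log|L|=\log\frac\pi2-\gamma_E,\qquad\E\log|\xi|=-\frac{\gamma_E+\log2}2
\]
give
\[
\Lambda_0:=\E\log\frac\beta\sigma=\log\beta+\E\log|\xi|-\E\log|L|=\frac12\log\frac{2e^{\gamma_E}\beta^2}{\pi^2}.
\]
The gain $a=\beta/\sigma$ with $K(1|a,y)=\mathbf 1\{y>0\}$ is a representation. As $\frac12\log(1+a^2)\le\log a+\frac1{2a^2}$, its cost is at most $\Lambda_0+\pi^2/(6\beta^2)$.

Conversely, take a representation of finite cost. For fixed $a$ and $x>0$, the total variation distance between $\mathcal N(ax,1)$ and $\mathcal N(-ax,1)$ is $\Prob(|\xi|\le ax)$. Averaging over $a$, we get
\[
\Prob(|L|\le\beta x)=W(1|x)-W(1|-x)\le\Prob(|\xi|\le ax)\qquad\text{for almost every }x>0 .
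\]
Letting $x\to\infty$ shows that $a>0$ almost surely. The inequality then says that $|\xi|/a$ is stochastically smaller than $|L|/\beta$. Comparing expected logarithms gives $\E\log a\ge\Lambda_0$, and the cost is at least $\E\log a$.

If the gain were deterministic, the right side of \eqref{rep} would be constant or a Gaussian convolution of a bounded function, hence an entire function of $x$. The logistic function has a pole at $x=i\pi/\beta$, so no such representation exists. The assertion about deterministic precisions now follows from Lemma \ref{limit}.

\subsubsection{Poisson neurons}

Here $W(0|x)=\exp(-e^{\beta x+b})$ decays faster than any Gaussian as $x\to+\infty$. In a representation, \eqref{tail} would force $c_0=0$ for all $a_0$ and $y_0$. Then \eqref{rep} would give $W(0|x)=0$ almost everywhere, which is false. So there is no representation, and $\Lambda(W)=\infty$.

\end{document}
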